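# Predictive Bandits Against the Best Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the predictive bandits of Lindståhl, Proutiere and Johnsson, the decision maker may pay $c$ to measure the current reward of one arm before playing, and the measurement is wrong with probability $\varepsilon$. We ask whether the gains from these predictions can pay for the whole cost of learning. To answer, we study the worst-case regret against an oracle that knows the best arm but never measures. For $K\ge3$ arms and $T\ge K$ rounds, we determine this regret up to universal constants, jointly in $K$, $T$, $c$ and $\varepsilon$. Free and exact probes are known to give bounded regret. We show that any measurement noise destroys this property. For $c=0$, $\varepsilon\in(0,1/2)$ and $K\ge2$, the minimax regret is asymptotically $(K-1)\log(T)/(2\eta)$, where $(e^\eta-1)/\eta=((1-\varepsilon)/\varepsilon)^2$. The matching algorithm gives each arm a credit line from which its measurements are financed.

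## I. Introduction

This paper studies the worst-case value of a sensor in the predictive bandit model of [1]. A decision maker faces $K$ Bernoulli arms. In each round she may take one costly and noisy measurement of an arm's current reward, and then she plays an arm. In [1] she is compared with an oracle that knows the means and owns the same sensor. That comparison measures how fast she learns, but not what the sensor is worth.

Consider a transmitter that must choose among radio channels. It could be given the channel statistics, or it could be given a probing device. How much worse off can it be with the device? We call its shortfall against the best arm the *deficit*, and write $V_T$ for the minimax deficit over $T$ rounds. Without measurements, $V_T$ is of order $\sqrt{KT}$. Let

$$s=1-2\varepsilon,\qquad L=\log\frac{1-\varepsilon}{\varepsilon}.$$

We make three contributions.

(a) We find the exact asymptotics for free, noisy measurements. For $K\ge2$, $c=0$ and $\varepsilon\in(0,1/2)$,

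$$\lim_{T\to\infty}\frac{V_T}{\log T}=\frac{K-1}{2\eta},\qquad\text{where }\eta>0\text{ solves }\ \frac{e^\eta-1}{\eta}=e^{2L}.\tag{1}$$

(b) We find the order of $V_T$ for every cost and noise level. For all $T\ge K\ge3$, $c\ge0$ and $\varepsilon\in[0,1/2)$, it is within universal constant factors of

$$\Phi=K+\frac KL\log\Big(1+s\sqrt{T/K}\Big)+\sqrt{KT\min\{1,c/s\}}.\tag{2}$$

In particular, for $c=0$ and $0<\varepsilon\le1/4$, the deficit stays $O(K)$ exactly as long as $T/K$ is bounded by a power of $1/\varepsilon$.

(c) We give an explicit algorithm for the upper bounds. It combines mirror descent with one account per arm, which records what measuring that arm has earned or lost.

## II. Related Work

Predictive bandits were introduced in [1], with instance-specific lower bounds in the tradition of Lai and Robbins [2] and a matching algorithm for perfect measurements. Elumar, Tekin and Yağan [3] study costly probes beyond Bernoulli rewards. In both papers the benchmark may itself probe.

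Bhaskara et al. [4] compare a probing learner with the best single arm. They obtain regret $O(K^2\log T)$ with two exact probes per round, and $O(K^2)$ with three. Guan [5] proves that two exact, free probes give minimax regret $\Theta(\min\{T,K\})$ for general bounded rewards. This is the closest result to ours, and (2) has the same order at $c=\varepsilon=0$. Our subject is what happens away from that corner.

Di Gregorio et al. [6] allow noisy pairwise comparisons under full-information feedback. With $K$ experts and one comparison per round, their regret is $O(\log(K)/s)$, so it remains bounded in spite of the noise. Equation (1) shows that predictive bandits behave differently.

Bacchiocchi et al. [7] study bandits with a budget of exact queries for the best of all arms. Putting a price $c$ on their queries gives the rate $\sqrt{cKT}$ up to logarithms. For Bernoulli arms, the last term of (2) needs only a noisy measurement of one arm, has no logarithm, and is tight in the noise.

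Several of our tools are borrowed. Using the gain of a probe to cancel the stability term of an online algorithm is an idea of [4]–[6]. Guan [5] also centres estimates at a sampled arm and keeps a capital for each arm. Our regularizers combine the logarithmic barrier [8] with the square-root potential [9]. What noise adds is that using a measurement can lose reward on average. Lemmas 1 and 3 quantify this loss from below and from above, with the same constant.

## III. Models and Preliminaries

The rewards $X_k(t)$ are independent across arms $k\in[K]$ and rounds $t$. They are Bernoulli with unknown means $\theta\in[0,1]^K$, and $\theta^\star=\max_k\theta_k$.

**Measurements.** In round $t$ the decision maker may measure one arm $k$ at cost $c\ge0$. She then sees $Z_k(t)$, which is $X_k(t)$ flipped independently with probability $\varepsilon\in[0,1/2)$. Next she plays an arm $A_t$ and observes its reward. This is the model of [1], except that we allow $c=0$ and ties between means. We set $1/L=0$ when $\varepsilon=0$, and we use the elementary bounds

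$$L\ge2s,\qquad s\le1-e^{-L}\le2s,\qquad L\le4s\ \text{ if }\varepsilon\ge1/4.$$

**Static policies.** For $k\neq i$, the policy $(k,i)$ measures $k$, plays $k$ if the outcome is 1, and plays $i$ otherwise. Let $\chi_{ki}=\theta_k(1-\theta_i)+\theta_i(1-\theta_k)$. The mean net reward of this policy can be written in two ways:

$$\mu(k,i)=\frac{\theta_k+\theta_i}2+\frac s2\chi_{ki}-c,\tag{3}$$

$$\mu(k,i)=\theta_i+(1-\varepsilon)\theta_k(1-\theta_i)-\varepsilon\theta_i(1-\theta_k)-c.\tag{4}$$

By (4), when $c=0$, the policy $(k,i)$ improves on arm $i$ exactly when the log-odds of $\theta_k$ exceed those of $\theta_i$ minus $L$.

**Algorithms and their deficit.** An algorithm $\pi$ may be randomized, and it knows $K,T,c,\varepsilon$. We define

$$D^\pi_\theta(T)=T\theta^\star-\mathbb E\sum_{t=1}^T\big(X_{A_t}(t)-c\,\mathbf 1\{\text{a measurement is made in round }t\}\big),$$

and $V_T=\inf_\pi\sup_\theta D^\pi_\theta(T)$. The deficit equals the regret of [1] when measuring is not worthwhile, and it can be negative otherwise. Taking $\theta^\star=1$ shows that $V_T\ge0$.

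We write $\sigma=s\sqrt{T/K}$, $N_k$ for the number of plays of arm $k$, and $\mathrm{kl}$ for the Bernoulli KL divergence. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

## IV. Regret Lower Bounds

### A. Free, imperfect measurements

**Theorem 1.** *Let $K\ge2$, $c=0$ and $\varepsilon\in(0,1/2)$. With $\eta$ as in (1),*

$$\liminf_{T\to\infty}\frac{V_T}{\log T}\ge\frac{K-1}{2\eta}.$$

In the hard instances, every arm fails with probability of order $T^{-1/2}$. Such failures are hidden by the measurement errors, so an arm can be assessed only by playing it. A wrong choice of arm costs order $\sqrt T$, which accounts for the factor $1/2$.

The exponent $2L$ in (1) is the sum of two distances in log-odds. A bad arm must lie at least $L$ below the best one, or measuring it would be profitable. In the confusing instance it must lie at least $L$ above, or the profits of successful runs could offset the losses of failed runs. The second requirement has no counterpart in [1] or [2].

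**Lemma 1.** *Let $K\ge 2$, $c\ge0$, $\varepsilon>0$, $0<\delta\le z$ and $b\in(0,1/2]$. Define*

$$a=be^{-L-z},\quad a'=ae^{-L-\delta},\quad \omega=\log\frac{b(1-a')}{a'(1-b)},\quad \zeta=(1-e^{-\delta})e^{-L}a.$$

*If some algorithm has deficit at most $V>0$ on every instance, then*

$$(K-1)\log\frac{\zeta T}{8V}\le\frac{Ts^2(b-a')^2}{\varepsilon(1-\varepsilon)}+\frac{\omega-1+e^{-\omega}}{1-e^{-z}}\,V.\tag{5}$$

*Proof.* Let $F_k$ count the rounds in which arm $k$ is played and yields 0.

*Step 1. The deficit controls the failures.* Condition on the past. The arm $A_t$ depends on the vector $X(t)$ through at most one noisy bit. Hence, for any two events $E,E'$ of positive probability determined by $X(t)$,

$$\mathbb P[A_t=k\mid E]\le e^L\,\mathbb P[A_t=k\mid E'].$$

When all means are below 1, it follows that

$$\mathbb P[A_t=k,X_i(t)=0]\le e^L\frac{1-\theta_i}{1-\theta_k}\,\mathbb P[A_t=k,X_k(t)=0],$$

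$$\mathbb P[A_t=k,X_k(t)=0]\ge e^{-L}(1-\theta_k)\,\mathbb P[A_t=k].$$

If $i$ is a best arm, then $D_\theta^\pi(T)\ge\mathbb E\sum_t(X_i(t)-X_{A_t}(t))$. Summing the two inequalities over rounds gives

$$D^\pi_\theta(T)\ge\sum_{k\ne i}\Big(1-e^L\frac{1-\theta_i}{1-\theta_k}\Big)\mathbb E F_k,\qquad \mathbb EF_k\ge e^{-L}(1-\theta_k)\,\mathbb EN_k.\tag{6}$$

*Step 2. Change of measure.* Let $\mathbb P$ correspond to $\theta=(1-a,1-b,\dots,1-b)$. For $k\ge2$, let $\mathbb P_k$ correspond to the instance in which $\theta_k$ is raised to $1-a'$. By (6),

$$V\ge(1-e^{-z})\sum_{k\ge2}\mathbb EF_k,\qquad V\ge\zeta\,\mathbb EN_k,\qquad V\ge\zeta\,\mathbb E_k[T-N_k].\tag{7}$$

Markov's inequality gives $\mathbb P[N_k>T/2]+\mathbb P_k[N_k\le T/2]\le4V/(\zeta T)$. The Bretagnolle–Huber inequality [10, Thm. 14.2] states that $P(E)+Q(E^c)\ge\frac12e^{-KL(P\|Q)}$ for every event $E$. Therefore

$$KL(\mathbb P\|\mathbb P_k)\ge\log\frac{\zeta T}{8V}.$$

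*Step 3. The failures control the information.* We expand this divergence by the chain rule. Only observations of arm $k$ contribute. Each measurement of $k$ contributes

$$\mathrm{kl}(\varepsilon+sb,\varepsilon+sa')\le\frac{s^2(b-a')^2}{\varepsilon(1-\varepsilon)}.$$

When $k$ is played, let $f$ and $f'$ be its failure probabilities under $\mathbb P$ and $\mathbb P_k$, given everything seen so far. A measurement multiplies both odds by the same factor, so their log-odds differ by $\omega$. The play thus contributes

$$\mathrm{kl}(f,f')=f\omega+\log(1-f+fe^{-\omega})\le f\,(\omega-1+e^{-\omega}).$$

Under $\mathbb P$, the sum of $f$ over the plays of $k$ has mean $\mathbb EF_k$. There are at most $T$ measurements in total. Summing over $k\ge2$ and using the first inequality in (7) proves (5). ∎

*Proof of Theorem 1.* Since $(e^\eta-1)/\eta<e^\eta$, the number $z=\eta-2L$ is positive. Fix $\delta\in(0,z]$. It suffices to consider horizons with $V_T\le\log^2T$.

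Apply Lemma 1 with $b=T^{-1/2}$ and $V=V_T+1$. The left side of (5) is $(\frac{K-1}2-o(1))\log T$. The first term on the right is bounded, and $\omega\to\eta+\delta$. Let $T\to\infty$ and then $\delta\to0$. The coefficient of $V$ tends to

$$\frac{\eta-1+e^{-\eta}}{1-e^{2L-\eta}}=\eta,$$

because $e^{2L-\eta}=(1-e^{-\eta})/\eta$. ∎

### B. Arbitrary cost and noise

**Theorem 2.** *For all $T\ge K\ge3$, $c\ge0$ and $\varepsilon\in[0,1/2)$, we have $V_T\gtrsim\Phi$.*

The first term of $\Phi$ is the cost of locating one good arm. The second comes from Lemma 1. The third comes from arms with variance at most $c/s$, for which a prediction is worth no more than its price. The assumption $K\ge3$ is needed: if $K=2$ and $c=\varepsilon=0$, the policy $(1,2)$ never has a positive deficit. The proof is in Appendix I.

## V. Algorithms

### A. Arbitrary cost and noise

Our algorithm is called Credit-Limited Arm Measurements (CLAM). It keeps a probability vector $w$ on the arms. An arm is *heavy* if $w_k\ge\gamma$ and *light* otherwise.

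Heavy arms are sampled directly, and the gain in (3) pays for the fluctuations of $w$. A light arm is played only after a favourable measurement. The results of these trials are booked to its account $S_k$. When the account falls to $-m$ or below, the arm is *closed* and receives no further trials. The other arms are *open*.

CLAM has the following parameters:

- an integer $r\ge1$, which sets the block length $B=r+3$;
- a trial rate $\rho\in[0,1/K]$, a tax $\tau\in(0,1)$ and a credit line $m>0$;
- a threshold $\gamma\in(0,1/(2K)]$, equal to $\tau\rho/(4B)$ whenever $\rho>0$;
- a continuous nonincreasing function $h:(0,\infty)\to(0,1/4]$ such that $x^2h(x)$ is nondecreasing.

Let $\psi''(x)=1/(x^2h(x))$, and let $\Psi(u,w)$ be the Bregman divergence of the function $w\mapsto\sum_k\psi(w_k+\gamma)$.

> **Algorithm 1: CLAM**
>
> Start with $w$ uniform, all accounts at 0 and all arms open. In each of $N=\lfloor T/B\rfloor$ blocks:
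>
> 1. Let $p$ be $w$ conditioned on the heavy arms. Set $x_k=w_k+\gamma$ and $g=0\in\mathbb R^K$. Draw $I$ and $J$ independently from $p$.
> 2. *Sampling.* Play $I$ for $r$ rounds, with average reward $Y$. Play $J$ once, with reward $Y'$. Set $g_J=\mathbf 1\{I\ne J\}(Y'-Y)/p_J$.
> 3. *Pair round.* If $I\ne J$, apply the policy $(I,J)$ with probability $q_J=\min\{1,16Bh(x_J)/s\}$. In all other cases play $I$ or $J$ with equal probability.
> 4. *Trial round.* Independently select at most one arm $C$, each open light arm having probability $\rho$. If none is selected, play $I$. Otherwise:
>    - apply $(C,I)$, and set $W=Z_CX_C(1-Y)$ and $U=Z_C(1-X_C)Y$;
>    - set $g_C=W/((1-\varepsilon)\rho)$;
>    - add $\xi=(1-\tau)W-U$ to $S_C$, and close $C$ if $S_C\le-m$.
> 5. If $\rho=0$, set $g_k=1$ for every light arm $k$.
> 6. Replace $w$ by the maximizer of $\langle g,u\rangle-\Psi(u,w)$ over probability vectors $u$.
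>
> In the remaining rounds, play any arm without measuring.

Both $W$ and $U$ are observable, since $X_C$ is seen whenever $Z_C=1$. In a block without a trial we set $W=U=\xi=0$. Every account always satisfies $S_k\ge-m-1$.

If $c>s$ or $\sigma<1$, we never measure and run MOSS instead. Its regret is at most $49\sqrt{KT}$ for rewards in $[0,1]$ [9]. Otherwise we run CLAM with $r=1$, $\tau=1/3$ and $m=1+\frac4L\log\frac TK$. The remaining parameters are as follows, with $1/0=\infty$.

- For $\varepsilon\le1/4$: $\ \rho=\dfrac1{K+cT}$ and $h(x)=\min\Big\{\dfrac s{64},\dfrac1{\sqrt{cTx}}\Big\}$.
- For $\varepsilon>1/4$: $\ \rho=0$, $\gamma=\dfrac1{2T}$ and $h(x)=\min\Big\{\dfrac14,\ \max\Big\{\dfrac s{64},\dfrac1{\sqrt{Tx}}\Big\},\ \sqrt{\dfrac s{cTx}}\Big\}$.

**Theorem 3.** *For all $T\ge K\ge2$, $c\ge0$ and $\varepsilon\in[0,1/2)$, this algorithm satisfies $\sup_\theta D_\theta(T)\lesssim\Phi$.*

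The proof is in Appendix II. Together with Theorem 2, it establishes contribution (b).

### B. Free, imperfect measurements

To reach the constant in (1), we use longer blocks and add a monitor. Put $L'=L+\log(1-\tau)$. Let $\Lambda$ be the inverse on $[0,\infty)$ of the increasing convex function

$$\lambda\mapsto\log\int_0^1e^{\lambda t}dt+\frac\lambda r=\log\frac{e^\lambda-1}\lambda+\frac\lambda r.$$

Then $\Lambda$ is concave with $\Lambda(0)=0$, so it is subadditive. Also $\Lambda(u)\ge u/2$.

Take $\tau=1/r$, with $r\ge K$ large enough that $L'>\tau$. Set

$$\rho=\frac1K,\qquad h\equiv\frac s{16B},\qquad m=\frac{(1/2+\tau)\log T}{\Lambda(2L'-\tau)}.$$

**The monitor.** For each $k\le K$, measure arm $k$ during the $k$-th play of $I$ in line 2, and play $I$ whatever the outcome. Let $G_k(n)$ be the sum of these measurements of $k$ over the first $n$ blocks, and let $\beta=\sqrt{T\log T}$.

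Before block $n+1$, raise an *alarm* if no open arm $k$ satisfies $G_k(n)\ge\max_jG_j(n)-2\beta$. After an alarm, run the algorithm of Theorem 3 afresh on the remaining rounds, or play arbitrarily if fewer than $K$ remain.

**Theorem 4.** *Let $K\ge2$, $c=0$ and $\varepsilon\in(0,1/2)$. The monitored algorithm satisfies*

$$\sup_\theta D_\theta(T)\le(K-1)\frac{1/2+\tau}{\Lambda(2L'-\tau)}\log T+O(1),$$

*where the $O(1)$ term depends only on $K$, $\varepsilon$ and $r$.*

The proof is in Appendix III. As $r\to\infty$, we have $\tau\to0$ and $\Lambda(2L'-\tau)\to\eta$. Theorems 1 and 4 therefore give (1).

## VI. Numerical Illustration

Since $e^{\eta/2}\le(e^\eta-1)/\eta\le e^\eta$, we have $2L\le\eta\le4L$. The table gives the solution of (1) at three noise levels, the last two being those used in [1]. These are values of the limiting constant, not simulation results.

| $\varepsilon$ | $\eta$ | $\lim_T V_T/((K-1)\log T)$ |
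|---|---|---|
| 0.01 | 11.6 | 0.043 |
| 0.1 | 6.2 | 0.080 |
| 0.3 | 2.8 | 0.180 |

The constant vanishes only like $1/\log(1/\varepsilon)$. Reducing the error rate from 10% to 1% does not quite halve it.

## VII. Conclusion

One measurement per round keeps the minimax deficit bounded only when it is both free and exact. Noise adds a logarithmic term, whose constant we have identified. A price adds the classical square-root term, with an effective reward variance of order $\min\{1,c/s\}$.

Our results concern independent Bernoulli arms with a known horizon and noise level. We leave open the case of sensors with unbounded likelihood ratios, such as additive Gaussian noise, for which Step 1 of Lemma 1 does not apply.

## Appendix I. Proof of Theorem 2

*Step 1. Search.* Give mean 1 to a uniformly random arm and mean 0 to all others. Until the good arm is measured or played, the run can be coupled with a run on $\theta=0$. The first $\lfloor K/3\rfloor$ rounds of that run touch at most $2K/3$ arms. So with probability at least $1/3$ these rounds earn nothing, and

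$$V_T\ge\lfloor K/3\rfloor/3\ge K/15.$$

*Step 2. Low variance.* Let

$$v=\min\Big\{\frac12,\max\Big\{\frac cs,\frac K{1600s^2T}\Big\}\Big\}.$$

We claim that $V_T\ge\sqrt{vKT}/40$. If $vT<K$, this follows from Step 1. Otherwise let $\Delta=\frac18\sqrt{vK/T}\le v/8$. Under $\mathbb P_0$ all means equal $v-\Delta$. Under $\mathbb P_k$ the mean of arm $k$ is raised to $v$.

By the chain rule and data processing, $KL(\mathbb P_0\|\mathbb P_k)$ is at most $\mathrm{kl}(v-\Delta,v)\le2\Delta^2/v$ times the expected number of rounds in which $k$ is measured or played. Its average over $k$ is thus at most $4T\Delta^2/(Kv)=1/16$. By the inequalities of Pinsker and Jensen,

$$\frac1K\sum_k\mathbb E_kN_k\le T\Big(\frac13+\frac1{\sqrt{32}}\Big)\le\frac{3T}5.$$

Given the past, $X_{A_t}(t)-\theta_{A_t}$ has mean zero in a round without a measurement. If arm $j$ is measured, its mean is

$$\mathbb E[(X_j-\theta_j)\mathbf 1\{A_t=j\}]\le\mathbb E[(X_j-\theta_j)Z_j]=s\theta_j(1-\theta_j)\le sv.$$

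Consequently

$$V_T\ge\tfrac25\Delta T-T(sv-c)_+=\tfrac1{20}\sqrt{vKT}-T(sv-c)_+.$$

Either $sv\le c$, or $v\le K/(1600s^2T)$ and then $Tsv\le\sqrt{vKT}/40$. The claim follows. Together, Steps 1 and 2 give

$$V_T\gtrsim K+\min\{\sqrt{KT},K/s\}+\sqrt{KT\min\{1,c/s\}}.\tag{8}$$

*Step 3. The logarithm.* If $\varepsilon=0$, then (8) is enough. It is also enough if $\log\sigma\le16(L+1)$, because then $\log(1+\sigma)\le\min\{\sigma,16L+17\}$ and

$$\frac KL\log(1+\sigma)\le\min\Big\{\sqrt{KT},\ 16K+\frac{9K}s\Big\}.$$

So assume $\log\sigma>16(L+1)$. Suppose that some algorithm has worst-case deficit at most $V=K\log(\sigma)/(1024L)$. Apply Lemma 1 with $z=\delta=L$ and $b=e^{-L}/(16\sigma)$. We bound the three terms of (5).

First, $b-a'=b(1-e^{-4L})\le8bs$ and $\varepsilon(1-\varepsilon)\ge e^{-L}/4$. So the first term on the right is at most $K$.

Second, $\omega=4L+\log(1+\frac{b-a'}{1-b})\le8L$. Hence

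$$\omega-1+e^{-\omega}\le\omega(1-e^{-\omega})\le64L(1-e^{-L}),$$

and the second term on the right is at most $K\log(\sigma)/16$.

Third, $\zeta T\ge e^{-4L}\sigma K/(16s)$ and $V\le K\sqrt\sigma/(128s)$. So the left side is at least

$$(K-1)\big(\tfrac12\log\sigma-4L\big)\ge K\log(\sigma)/8.$$

Thus (5) forces $\log\sigma\le16$, a contradiction. We conclude that $V_T\ge V\gtrsim\frac KL\log(1+\sigma)$. With (8), this proves the theorem. ∎

## Appendix II. Proof of Theorem 3

We first bound the deficit of one block, and then the probability that good arms are closed. Let $\mathbb E_n$ denote expectation given the history before block $n$. Let $w_n$ be the weight vector at that time, $\mathcal R_n$ the conditional mean net reward of the block, and $e_k$ the $k$-th unit vector.

**Lemma 2.** *If arm $k$ is open at the start of block $n$, then*

$$\begin{aligned}B\theta_k-\mathcal R_n\le{}&B\,\mathbb E_n[\Psi(e_k,w_n)-\Psi(e_k,w_{n+1})]-\mathbb E_n\xi+\Gamma_n\\&+c\Big(K\rho+\sum_jp_jq_j\Big)+2BK\gamma\,\mathbf 1\{\rho=0\},\end{aligned}$$

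*where* $\Gamma_n=\sum_{i\ne j}p_ip_j\big(4Bh(x_j)-sq_j/2\big)\chi_{ij}$.

*Proof.* Write $w=w_n$ and $\theta_p=\langle p,\theta\rangle$. The light arms have total weight at most $1/2$. Hence $p_j/2\le x_j\le2p_j$ for heavy $j$, and $x_j\le2\gamma$ for light $j$. This gives

$$|g_J|x_J\le2|Y'-Y|,\qquad g_Cx_C\le4\gamma W/\rho=\tau W/B.$$

If $\rho=0$, then $g_jx_j\le1$ for light $j$. In every case $|g_j|x_jh(x_j)\le1/2$.

The optimality condition in line 6 gives

$$\langle g,e_k-w\rangle\le\Psi(e_k,w)-\Psi(e_k,w_{n+1})+\big[\langle g,w_{n+1}-w\rangle-\Psi(w_{n+1},w)\big].$$

We bound the bracket by maximizing over each coordinate of $w_{n+1}$ separately.

If $g_j\le0$, only decreases of the coordinate matter. Since $\psi''(y)\ge\psi''(x_j)$ for $y\le x_j$, the contribution is at most $g_j^2x_j^2h(x_j)/2$.

If $g_j>0$, only increases matter, and $\psi''(y)\ge1/(y^2h(x_j))$ for $y\ge x_j$. With $u=g_jx_jh(x_j)\le1/2$, the contribution is at most $(-u-\log(1-u))/h(x_j)\le u^2/h(x_j)$.

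Therefore

$$g_k\le\Psi(e_k,w)-\Psi(e_k,w_{n+1})+\sum_j\big(w_jg_j+g_j^2x_j^2h(x_j)\big).\tag{9}$$

For heavy $j$, we have $\mathbb E_ng_j=\theta_j-\theta_p$. For open light $j$, $\mathbb E_ng_j$ equals $\theta_j(1-\theta_p)$ if $\rho>0$, and 1 if $\rho=0$. Thus $\mathbb E_ng_k\ge\theta_k-\theta_p$.

In the sum in (9), the linear terms of the heavy arms have total mean zero. Given $I=i$ and $J=j$, we have $\mathbb E(Y'-Y)^2\le\mathbb E|Y'-Y|=\chi_{ij}$. So the quadratic terms of the heavy arms have mean at most

$$4\sum_{i\ne j}p_ip_jh(x_j)\chi_{ij}.$$

If $\rho>0$, the light arms contribute at most $\frac{\tau W}{2B}+\frac14(\frac{\tau W}B)^2\le\frac{\tau W}B$. If $\rho=0$, they contribute at most $K(\gamma+\gamma^2)\le2K\gamma$.

Finally, (3) and (4) give

$$\mathcal R_n\ge B\theta_p+\frac s2\sum_{i\ne j}p_ip_jq_j\chi_{ij}+\mathbb E_n[W-U]-c\Big(K\rho+\sum_jp_jq_j\Big).$$

Taking expectations in (9), multiplying by $B$ and combining with this bound proves the lemma. ∎

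The next lemma is a ruin estimate, proved by the classical exponential-martingale method.

**Lemma 3.** *Let $\varepsilon>0$ and $\mathcal K\subseteq[K]$. Suppose that for each $k\in\mathcal K$ there is $d_k>-L'$ with*

$$\theta_k(1-\theta_i)\ge e^{d_k}\theta_i(1-\theta_k)\quad\text{for all }i\ne k.$$

*Then the probability that all arms of $\mathcal K$ get closed is at most $\exp\big(-m\sum_{k\in\mathcal K}\Lambda(L'+d_k)\big)$.*

*Proof.* Condition on the past, on $C=k\in\mathcal K$ and on $I=i$. Here $i\neq k$, since $I$ is heavy and $C$ is light. Put

$$y=\theta_i,\quad Q=e^{L'+d_k},\quad\lambda=\Lambda(\log Q),\quad M=\mathbb Ee^{\lambda Y}=(1-y+ye^{\lambda/r})^r.$$

By the definition of $\Lambda$, the average of $e^t/Q$ over $t\in[0,\lambda]$ is $e^{-\lambda/r}$. Monotonicity and then Jensen's inequality give

$$\begin{aligned}\log M&=r\int_0^{\lambda/r}\frac{y\,dt}{y+(1-y)e^{-t}}\le\frac{\lambda y}{y+(1-y)e^{-\lambda/r}}\\&\le\int_0^\lambda\frac{y\,dt}{y+(1-y)e^t/Q}=\log\frac{1-y+Qy}{1-y+Qye^{-\lambda}}.\end{aligned}$$

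Equivalently,

$$(1-y)(M-1)\le Qy\,(1-e^{-\lambda}M).\tag{10}$$

The increment $\xi$ equals $-Y$ with probability $\varepsilon(1-\theta_k)$. It equals $(1-\tau)(1-Y)$ with probability $(1-\varepsilon)\theta_k$, and 0 otherwise. These cases are independent of $Y$. We have $1-e^{-(1-\tau)u}\ge(1-\tau)(1-e^{-u})$ by concavity, and $(1-\varepsilon)(1-\tau)=\varepsilon e^{L'}$. Hence

$$\mathbb Ee^{-\lambda\xi}-1\le\varepsilon\big[(1-\theta_k)(M-1)-e^{L'}\theta_k(1-e^{-\lambda}M)\big].$$

If $y=0$, then $M=1$ and the right side is nonpositive. If $y>0$, it is nonpositive by (10) and the hypothesis $1-\theta_k\le e^{-d_k}\theta_k(1-y)/y$.

At most one account changes in each block. So $\exp\big(-\sum_{k\in\mathcal K}\Lambda(L'+d_k)S_k\big)$ is a supermartingale starting at 1. A closed account stays at or below $-m$, and Markov's inequality concludes the proof. ∎

*Proof of Theorem 3.* We first check that MOSS suffices whenever it is used. If $c>s$, then $\Phi\ge\sqrt{KT}$. If $\sigma<1$ and $\varepsilon\le1/4$, then $\sqrt{KT}<2K$. If $\sigma<1$ and $\varepsilon>1/4$, then $\frac KL\log(1+\sigma)\ge\sqrt{KT}/8$.

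Now assume $c\le s$ and $\sigma\ge1$, and let arm 1 be a best arm. Here $B=4$, and the leftover rounds cost at most 3. Taylor's formula with integral remainder gives

$$\Psi(e_1,w_1)\le K\int_\gamma^{2/K}\frac{dx}{xh(x)}+\int_{1/K}^\infty\frac{dx}{x^2h(x)}.\tag{11}$$

In both tunings $q_j\lesssim(csTx_j)^{-1/2}$. Since $\sum_jp_jx_j^{-1/2}\le\sqrt{2K}$, the terms $c\sum_jp_jq_j$ add up to $O(\sqrt{cKT/s})$ over all blocks. The terms $cK\rho$ and $2BK\gamma\mathbf 1\{\rho=0\}$ add up to at most $K$.

We sum Lemma 2, with $k=1$, over the blocks that begin with arm 1 open. The divergences telescope to at most $4\Psi(e_1,w_1)$. It remains to bound this quantity, the accounts, the terms $\Gamma_n$, and the rounds after arm 1 is closed.

*Case 1: $\varepsilon\le1/4$.* Here $q_j=64h(x_j)/s$, so $\Gamma_n\le0$. Since $1/h(x)\le128+\sqrt{cTx}$ and $\gamma=1/(48(K+cT))$, inequality (11) gives

$$\Psi(e_1,w_1)\lesssim K+K\log(1+cT/K)+\sqrt{cKT}\lesssim K+\sqrt{cKT}.$$

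The accounts contribute $-\mathbb E\sum_kS_k\le K(m+1)$. This is $O(\Phi)$, because $\log(T/K)\le2\log(2\sigma)\le4\log(1+\sigma)$.

If $\varepsilon=0$, then $U=0$ and no arm is ever closed. Otherwise $L\ge\log3$ implies $L'\ge L/2$. By Lemma 3 with $d_1=0$, arm 1 is closed with probability at most $e^{-mL/4}\le K/T$. Each later round costs at most $1+c\le2$, so these rounds add at most $2K$.

*Case 2: $\varepsilon>1/4$.* There are no trials, so the accounts stay at zero and no arm is closed.

An index $j$ contributes positively to $\Gamma_n$ only if $h(x_j)>s/64$. In that case $s/64<h(x_j)\le(Tx_j)^{-1/2}$, and

$$p_jh(x_j)\le\frac{2\sqrt{Tx_j}}T\le\frac{128}{sT}.$$

Hence $\sum_n\Gamma_n\le512K/s$.

Next, $1/h(x)\le4+\min\{64/s,\sqrt{Tx}\}+\sqrt{cTx/s}$. In the first integral of (11), we split the middle term at $x=1/(s^2T)\le1/K$. This gives

$$\Psi(e_1,w_1)\lesssim K\log\frac{4T}K+\frac Ks\big(1+\log(2\sigma^2)\big)+\sqrt{cKT/s}.$$

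Finally, $\log(4T/K)\le2\log(2\sigma)+2/s$, while $\sigma\ge1$ and $1/s\le4/L$. All the terms are therefore $O(\Phi)$. ∎

## Appendix III. Proof of Theorem 4

Order the arms so that $\theta_1\ge\dots\ge\theta_K$. Constants in this proof depend on $K$, $\varepsilon$ and $r$, but never on $\theta$ or $T$. We may assume that $T$ is large. The monitor's measurements change neither the rewards nor the updates, so Lemmas 2 and 3 apply up to the alarm.

*Step 1. The monitor.* Let $\nu$ be the number of blocks executed before any alarm. For $n\le\nu$, let $k_n$ be the open arm of smallest index at the start of block $n$. Define

$$H=B\sum_{n\le\nu}(\theta_1-\theta_{k_n})\le T.$$

Let $\mathcal E$ be the event that $|G_k(n)-n(\varepsilon+s\theta_k)|\le\beta$ for all $k$ and all $n\le\nu$. Hoeffding's inequality and a union bound give $\mathbb P[\mathcal E^c]\le2K/T$.

On $\mathcal E$, no alarm occurs while arm 1 is open. Also on $\mathcal E$, the absence of an alarm before block $\nu$ implies $(\nu-1)s(\theta_1-\theta_{k_\nu})\le4\beta$. Since $\theta_{k_n}$ is nonincreasing in $n$, we get $H\le B(1+4\beta/s)$ on $\mathcal E$. Consequently,

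$$\mathbb E[H\mathbf 1_{\mathcal A}]=O(1)\quad\text{for every event }\mathcal A\text{ with }\mathbb P[\mathcal A]\le T^{-1/2-\tau}.\tag{12}$$

*Step 2. Decomposition.* Sum Lemma 2 with $k=k_n$ over $n\le\nu$. The arm $k_n$ changes at most $K-1$ times, and $\Psi$ is bounded on pairs of probability vectors. So the divergence terms add up to $O(1)$. By Theorem 3, the rounds after an alarm cost $O(\log T)$. With $S_k$ denoting the final accounts,

$$D_\theta(T)\le\mathbb EH-\sum_k\mathbb ES_k+\mathbb E\sum_{n\le\nu}\Gamma_n+\mathbb P[\text{arm 1 is closed}]\,O(\log T)+O(1).\tag{13}$$

In this tuning $q_j=1$, so

$$\Gamma_n=-\frac s4\sum_{i\ne j}p_ip_j\chi_{ij}\le0.$$

A trial of arm $k$ against $I=i$ changes $S_k$ on average by

$$\varepsilon\big[e^{L'}\theta_k(1-\theta_i)-\theta_i(1-\theta_k)\big].\tag{14}$$

In particular, $\mathbb ES_1\ge0$.

*Step 3. An isolated best arm.* Suppose that $\theta_1(1-\theta_2)\ge e^{L'-\tau}\theta_2(1-\theta_1)$. Lemma 3 applies with $d_1=L'-\tau$. So arm 1 is closed with probability at most

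$$e^{-m\Lambda(2L'-\tau)}=T^{-1/2-\tau}.$$

Outside this event $H=0$, so $\mathbb EH=O(1)$ by (12). Now (13) gives $D_\theta(T)\le(K-1)(m+1)+O(1)$.

*Step 4. A close second arm.* In the remaining case $0<\theta_2\le\theta_1<1$, and

$$d=\log\frac{\theta_1(1-\theta_2)}{\theta_2(1-\theta_1)}\in[0,L'-\tau).$$

Lemma 3 applies with $d_1=d$ and $d_2=-d$. Each of the two arms is closed with probability at most $e^{-m\Lambda(\tau)}=T^{-\alpha}$, for a constant $\alpha>0$. By subadditivity of $\Lambda$, both are closed with probability at most

$$e^{-m(\Lambda(L'+d)+\Lambda(L'-d))}\le e^{-m\Lambda(2L')}\le T^{-1/2-\tau}.$$

Let $\Delta=\theta_1-\theta_2$. If arm 1 is closed and arm 2 is not, then $H\le\Delta T$. With (12), we obtain

$$\mathbb EH\le\Delta T^{1-\alpha}+O(1).$$

We now show that the runs in which both arms stay open repay this loss. For $k\in\{1,2\}$ and $i\ne k$, we have $\theta_i(1-\theta_k)\le e^{L'-\tau}\theta_k(1-\theta_i)$. Moreover,

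$$\theta_k(1-\theta_i)\ge\theta_2(1-\theta_1)\ge e^{-L'}\theta_1(1-\theta_2)\ge e^{-L'}\Delta.$$

So (14) is at least $\varepsilon(1-e^{-\tau})\Delta$ for these two arms.

Let $\Sigma_n$ be the conditional mean increment of $S_1+S_2$ in block $n$, minus $\Gamma_n$. It is always nonnegative. Suppose that both arms are open.

- If one of them is light, it is tried with probability $\rho$, so $\Sigma_n\ge\rho\varepsilon(1-e^{-\tau})\Delta$.
- If both are heavy, then $\Sigma_n\ge\frac s4\gamma^2\chi_{12}\ge\frac s4\gamma^2\Delta$.

In either case $\Sigma_n\ge\kappa\Delta$ for a constant $\kappa>0$.

With probability at least $1-2T^{-\alpha}-2K/T\ge1/2$, all $N$ blocks are executed with both arms open. Therefore

$$\mathbb E[S_1+S_2]-\mathbb E\sum_{n\le\nu}\Gamma_n\ge\frac{\kappa\Delta N}2.$$

Substituting in (13) gives

$$D_\theta(T)\le(K-2)(m+1)+\Delta\Big(T^{1-\alpha}-\frac{\kappa N}2\Big)+O(1).$$

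Since $N=\lfloor T/B\rfloor$, the middle term is nonpositive for all large $T$, uniformly in $\theta$. Together with Step 3, this gives $\sup_\theta D_\theta(T)\le(K-1)m+O(1)$. ∎
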